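\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Os}{\mathsf{O}}
\newcommand{\Ts}{\mathsf{T}}
\newcommand{\Ns}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\Large\scshape Deterministic and Feedback Strategies under Mean-Covariance Ambiguity\\ -- A Sharp Comparison via a Semidefinite Program}
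\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study an insurer who takes unconstrained positions at finitely many dates and knows only the means and the nonsingular covariance matrix of her gains and signals. Serial correlation and observation delays are arbitrary. We prove that no bounded feedback strategy guarantees a risk-averse insurer more than she could guarantee in a one-period market whose squared Sharpe ratio $K_+$ is the value of an explicit semidefinite program. No smaller number has this property: under a quadratic deficit penalty, a plan revised at most once approaches the bound as capital grows. Hence deterministic mean-variance strategies achieve the maximin value for every nondecreasing concave utility if and only if their squared Sharpe ratio equals $K_+$. With one gain per period, positive means, and past gains as the only information, this holds when all autocorrelations are nonpositive. It fails when they are nonnegative and not all zero.
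\end{abstract}

\section{Introduction}

An insurer can fix her investment and underwriting positions in advance, or she can adjust them as prices and claims are observed. Plans of the first kind are studied by Christiansen and Steffensen (2013) and B\"auerle and Rieder (2013). They also arise from the time-consistent theory of the mean-variance (MV) criterion: with deterministic coefficients and constant risk aversion, the usual equilibrium strategy is deterministic; see Basak and Chabakauri (2010) and Zeng and Li (2011).

Shen and Zou (2021), building on Yang (2020), seek a stronger justification for this strategy. They add a deterministic forward auxiliary process to the state, with the aim of obtaining a global optimum in place of an equilibrium. In a fully specified model, their strategy is optimal among deterministic strategies but not among all strategies (see Section \ref{sec:comp}). Their formulas, however, involve only first and second moments. This suggests the question of the present paper. If these moments are all that the insurer knows, in which markets does she lose nothing by ignoring what she observes, and how much can she lose in the others?

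Decisions based on two moments go back to Scarf (1958). The one-period portfolio problem is well understood. El Ghaoui et al.\ (2003) solve it for value-at-risk, and Popescu (2007) reduces it, for general objectives, to a search along the MV frontier. For several periods, Rujeerapaiboon et al.\ (2016) treat serially uncorrelated returns and Choi et al.\ (2016) treat autocorrelated returns. Both maximize a growth guarantee over fixed-mix strategies. Xin and Goldberg (2021) allow general policies in an inventory model with independent demands. A recent preprint (arXiv:2612.17705, Appendix F.2) finds a deterministic robust optimum in a linear-quadratic trading model, again with independent disturbances. Ismail and Pham (2019) solve a robust MV problem in which the instantaneous covariance lies in a given set. To our knowledge, the literature contains no characterization of the serial covariance structures under which feedback has worst-case value.

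We work with finitely many dates, unconstrained positions, and no restriction on the support of the gains. Our contributions are the following.

\begin{itemize}
\item We attach to each covariance and information structure a number $K_+$, defined by a semidefinite program. It is at least the best squared Sharpe ratio $K_-$ of deterministic strategies. For a large class of risk-averse criteria, no bounded feedback strategy guarantees more than is available in a one-period market with squared Sharpe ratio $K_+$ (Theorem \ref{thm:upper}). For utilities satisfying one Inada condition, boundedness is not needed.

\item The number $K_+$ is sharp in every market. For a quadratic deficit penalty and large capital, it is asymptotically attained by a plan revised at most once (Theorem \ref{thm:sharp}). This yields a necessary and sufficient condition for deterministic MV strategies to achieve the maximin value under all our criteria (Theorem \ref{thm:iff}).

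\item If the worst-case probability of terminal insolvency must not exceed $\eps$, the best guaranteed expected return on capital, as $\eps\downarrow0$, is asymptotic to $\sqrt{\eps K_+}$ with bounded feedback and to $\sqrt{\eps K_-}$ without it (Theorem \ref{thm:solv}).

\item When past gains are the only information, the program for $K_+$ has the form of the Max-Cut relaxation. With one gain per period and positive means, feedback has worst-case value for some utility under momentum, and for none under mean reversion (Corollary \ref{cor:cut}). For stationary gains with a continuous positive definite spectral density, we find the growth rate of $K_+$ for every reporting delay (Corollary \ref{cor:spec}).
\end{itemize}

Section \ref{sec:frame} describes the market and the two problems. Section \ref{sec:main} states the results and discusses their meaning. Section \ref{sec:comp} relates them to time-consistent and precommitment strategies. Section \ref{sec:num} gives numerical examples, and Section \ref{sec:concl} concludes. The longer proofs are in Appendix \ref{app}.

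\section{The Framework}\label{sec:frame}

\subsection{The Market Model}

There are $n$ decision dates, and all amounts are expressed in money at the horizon. A random vector $\xi\in\R^N$ lists the gains per unit position and any signals. The insurer knows its mean $b$ and its covariance matrix $\Gamma\succ0$. Let $\Pc$ be the set of all laws on $\R^N$ with these two moments.

At date $i$, the insurer has observed the coordinates in a set $\Os_i$, and she chooses her positions in the coordinates in a set $\Ts_i$, which may be empty. We assume that
\[
\emptyset=\Os_1\subseteq\dots\subseteq\Os_n,\qquad \Ts_1,\dots,\Ts_n\text{ are disjoint},\qquad \Ts_i\cap\Os_i=\emptyset .
\]
Put $\Ts=\bigcup_i\Ts_i$ and assume $b_\Ts\neq0$. Coordinates outside $\Ts$ are signals.

\begin{definition}
A strategy is a map $u=(u_l)_{l\le N}$ such that $u_l$ is a Borel function of $\xi_{\Os_i}$ for $l\in\Ts_i$, and $u_l=0$ for $l\notin\Ts$. Given capital $x$, its terminal wealth is $X^u=x+u^\top\xi$. We write $\Ac$ for the set of bounded strategies; no common bound is imposed. A constant strategy is called deterministic, or a plan.
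\end{definition}

\begin{remark}\label{rem:model}
Suppose $\xi=(G_1,\dots,G_n)$, where the block $G_i$ is traded at date $i$. We speak of \emph{standard information} if $G_1,\dots,G_{i-1}$ are observed at date $i$, and of \emph{delay} $h$ if only $G_1,\dots,G_{i-1-h}$ are.

The market of Shen and Zou (2021) gives an example with standard information. Divide $[0,T]$ into periods of lengths $\Delta_i$, and hold positions constant, in time-$T$ money, within each period. Then $G_i$ consists of the cumulative excess return of the risky asset and the underwriting profit per policy in period $i$. These blocks are uncorrelated, with means $\Delta_i\bar b$ and covariances $\Delta_i\Sigma$. The constants of that paper are $(\kappa_1,\kappa_2)^\top=\Sigma^{-1}\bar b$ and $\kappa_3=\bar b^\top\Sigma^{-1}\bar b$.
\end{remark}

\subsection{The Problem}

A \emph{utility} is a nondecreasing concave function $U:\R\to\R$. A \emph{criterion} is a map $\Phi$ from laws on $\R$ with finite variance to $[-\infty,\infty)$ with the following properties.
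\begin{itemize}
\item[(C1)] If $\int U\dd\nu\le\int U\dd\nu'$ for all Lipschitz utilities $U$, then $\Phi(\nu)\le\Phi(\nu')$.
\item[(C2)] $\Phi(t\nu+(1-t)\nu')\le\max\{\Phi(\nu),\Phi(\nu')\}$ for $t\in[0,1]$.
\item[(C3)] $\Phi$ is upper semicontinuous for the Wasserstein distance $W_1$.
\end{itemize}
We apply $\Phi$ to a random variable through its law, and write $\Phi_P$ to indicate the model.

An example is $\Phi(\nu)=\int_0^1U(q_\nu(p))\varphi(p)\dd p$, where $U$ is a utility, $q_\nu$ is the quantile function, and $\varphi$ is a bounded nonincreasing density. It is a mixture of the functionals $\sup_c\{c-\alpha^{-1}\E(c-U(X))^+\}$, $\alpha\in(0,1]$, which gives (C1) and (C2). Approximating $U$ from above by Lipschitz utilities gives (C3). Thus expected utility and mean-CVaR objectives are criteria.

\begin{problem}[Robust preference maximization]
For a criterion $\Phi$, the insurer seeks
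\begin{equation}\label{eq:P1}
V_\Phi(x)=\sup_{u\in\Ac}\inf_{P\in\Pc}\Phi_P(X^u).
\end{equation}
\end{problem}

\begin{problem}[Robust return under a solvency constraint]
For $x>0$ and $\eps\in(0,1)$, the insurer seeks
\begin{equation}\label{eq:P2}
R(\eps)=\sup\Big\{\inf_{P\in\Pc}\frac{\E_P[X^u]-x}{x}\ :\ u\in\Ac,\ \sup_{P\in\Pc}P(X^u<0)\le\eps\Big\}.
\end{equation}
\end{problem}

We denote by $V^d_\Phi(x)$ and $R^d(\eps)$ the corresponding values over deterministic strategies. For expected utility we use the subscript $U$ in place of $\Phi$.

\section{Main Results}\label{sec:main}

The results are expressed through two numbers. Let $w^*$ be the plan with $w^*_\Ts=(\Gamma_{\Ts\Ts})^{-1}b_\Ts$. Its positive multiples are the deterministic MV strategies, and their squared Sharpe ratio is
\[
K_-=b^\top w^*>0 .
\]
Next, let $\Ns_i$ be the complement of $\Os_i\cup\Ts_{i+1}\cup\dots\cup\Ts_n$ in $\{1,\dots,N\}$. A shock supported in $\Ns_i$ is not yet visible at date $i$, and no position opened later can profit from it. For $g=(g_1,\dots,g_n)$ with $g_i\in\R^N$, put $H(g)=(g_i^\top\Gamma^{-1}g_j)_{i,j\le n}$. Define
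\begin{equation}\label{eq:K}
K_+=\min\Big\{\sum_{i=1}^nk_i\ :\ \operatorname{supp}g_i\subseteq\Ns_i,\quad \sum_{i=1}^n g_i=b\text{ on }\Ts,\quad \diag(k)\succeq H(g)\Big\}.
\end{equation}
By a Schur complement, this is a semidefinite program in $(g,k)$. It is feasible because $\Ts_i\subseteq\Ns_i$. The minimum is attained because $k_i\ge g_i^\top\Gamma^{-1}g_i$, which also shows that $g_i=0$ when $k_i=0$. With such terms omitted, the last constraint is equivalent to
\begin{equation}\label{eq:D}
\sum_i g_ig_i^\top/k_i\preceq\Gamma ,
\end{equation}
since both say that the matrix with columns $\Gamma^{-1/2}g_i/\sqrt{k_i}$ has norm at most one.

\subsection{Sharp Bounds for Problem (\ref{eq:P1})}

The best guarantee in a one-period market with squared Sharpe ratio $K$ is
\[
\Psi_\Phi(x,K)=\sup_{s\ge0}\ \inf\big\{\Phi(x+\sqrt K s+s\eta)\ :\ \E\eta=0,\ \E\eta^2=1\big\}.
\]
For deterministic strategies, the projection argument of Popescu (2007) applies.

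\begin{proposition}\label{prop:det}
For every criterion, $V^d_\Phi(x)=\Psi_\Phi(x,K_-)$, and the supremum may be restricted to nonnegative multiples of $w^*$.
\end{proposition}

\begin{proof}
A plan $w\neq0$ gives mean $x+b^\top w$ and variance $s^2=w^\top\Gamma w$. Every law with these moments occurs: take $\xi=b+\Gamma w\eta/s+\xi'$, with $\xi'$ independent of $\eta$, centered, and of covariance $\Gamma-\Gamma ww^\top\Gamma/s^2$. Finally, $b^\top w\le\sqrt{K_-}\,s$, with equality for positive multiples of $w^*$, and we apply (C1).
\end{proof}

\begin{theorem}\label{thm:upper}
(a) For every criterion $\Phi$ and every $x$,
\[
\Psi_\Phi(x,K_-)\le V_\Phi(x)\le\Psi_\Phi(x,K_+).
\]
(b) Let $U$ be a nonconstant utility with $U'(+\infty)=0$ or $U'(-\infty)=\infty$. For every $x$ and $\eps>0$, there is a finitely supported $P\in\Pc$ such that
\[
\E_P[U(X^u)]\le\Psi_U(x,K_+)+\eps\quad\text{for every strategy $u$, bounded or not.}
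\]
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

We call a strategy a \emph{one-revision strategy} if it follows a plan up to a stopping date, and afterwards a second plan that depends only on that date.

\begin{theorem}\label{thm:sharp}
Let $U(y)=y-\frac\theta2(y^-)^2$ with $\theta>0$. There is $c>0$, depending only on the market, such that for all $x\ge c/\theta$,
\[
V^d_U(x)=x+\frac{K_-}{2\theta}\qquad\text{and}\qquad
x+\frac{K_+}{2\theta}-\frac{c^2}{\theta^2x}\le V_U(x)\le\Psi_U(x,K_+)=x+\frac{K_+}{2\theta}.
\]
The lower bound is guaranteed by a one-revision strategy. In particular, there is no market in which $K_+$ can be replaced by a smaller number in Theorem \ref{thm:upper}.
\end{theorem}

\begin{proof}
See Appendix \ref{app}, where the strategy is built from the multipliers of \eqref{eq:K}.
\end{proof}

\begin{theorem}\label{thm:iff}
For any fixed $x$, the following are equivalent.
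\begin{itemize}
\item[(i)] $V_\Phi(x)=V^d_\Phi(x)$ for every criterion $\Phi$.
\item[(ii)] $V_U(x)=V^d_U(x)$ for every utility $U$.
\item[(iii)] $K_+=K_-$.
\item[(iv)] There are $g_i$ supported in $\Ns_i$ with $\sum_ig_i=\Gamma w^*$ and $\diag(H(g)\one)\succeq H(g)$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition \ref{prop:det} and Theorem \ref{thm:upper} give (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Translating a utility amounts to changing the capital. Theorem \ref{thm:sharp} with large capital therefore gives (ii)$\Rightarrow$(iii).

Among vectors $a$ with $a_\Ts=b_\Ts$, the form $a^\top\Gamma^{-1}a$ has the unique minimizer $\Gamma w^*$ and the minimum $K_-$. For feasible $(g,k)$ and $a=\sum_ig_i$, it follows that
\[
\textstyle\sum_ik_i\ge\one^\top H(g)\one=a^\top\Gamma^{-1}a\ge K_- .
\]
Since $\diag(k)-H(g)\succeq0$, equality holds throughout exactly when $k=H(g)\one$ and $a=\Gamma w^*$. Hence (iii)$\Leftrightarrow$(iv).
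\end{proof}

\begin{remark}
Boundedness cannot be dropped in Theorem \ref{thm:upper}(a). Take two scalar gains with standard information, unit variances, correlation $\phi>0$, and common mean $\bar b\in(0,1)$. Let $x=0$ and $U(y)=y-\frac\phi2y^-$. The unbounded rule $u=(0,\lambda(\xi_1-\bar b))$ guarantees at least $\lambda\phi(1-1/\sqrt2)$ for every $\lambda>0$. Yet the choice $\eta=\pm1$ shows that $\Psi_U(0,K_+)=0$ for small $\bar b$. Part (b) excludes this behavior under either Inada condition.
\end{remark}

\subsection{Asymptotic Solution to Problem (\ref{eq:P2})}

A probability constraint is not covered by (C1), but the same two numbers govern it.

\begin{theorem}\label{thm:solv}
As $\eps\downarrow0$,
\[
R^d(\eps)\sim\sqrt{\eps K_-}\qquad\text{and}\qquad R(\eps)\sim\sqrt{\eps K_+},
\]
and one-revision strategies attain the second rate.
\end{theorem}

\begin{proof}
See Appendix \ref{app}.
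\end{proof}

\subsection{Economic Discussions}

\begin{corollary}\label{cor:cut}
Under standard information, let $b_i=\E G_i$ and $H_{ij}=b_i^\top(\Gamma^{-1})_{ij}b_j$. Then
\begin{equation}\label{eq:cut}
K_-=\one^\top H\one,\qquad K_+=\max\{\tr(HC):C\succeq0,\ C_{ii}=1\text{ for all }i\},
\end{equation}
and $K_+=K_-$ if and only if $\diag(H\one)\succeq H$. Suppose in addition that each $G_i$ is scalar and $b_i>0$.
\begin{itemize}
\item[(a)] If $\Gamma_{ij}\le0$ for all $i\ne j$, then $K_+=K_-$.
\item[(b)] If $\Gamma_{ij}\ge0$ for all $i\ne j$ and $\Gamma$ is not diagonal, then $K_+>K_-$.
\end{itemize}
\end{corollary}

\begin{proof}
Here $\Ns_i=\Ts_i$, so $g_i$ must equal $b_i$ in block $i$ and zero elsewhere. Thus $H(g)=H$. Semidefinite duality, with both programs strictly feasible, gives \eqref{eq:cut}, and Theorem \ref{thm:iff} gives the equivalence.

In case (a), $\Gamma$ is positive definite with nonpositive off-diagonal entries, so $\Gamma^{-1}$ has nonnegative entries. Hence $z^\top(\diag(H\one)-H)z=\sum_{i<j}H_{ij}(z_i-z_j)^2\ge0$.

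In case (b), suppose $k=H\one$ is feasible. Then $b_iw_i^*=k_i\ge H_{ii}>0$, so every $w_i^*$ is positive. The diagonal of \eqref{eq:D} gives $\Gamma_{ii}w_i^*\ge b_i=\sum_j\Gamma_{ij}w_j^*$ for all $i$. This forces $\Gamma$ to be diagonal.
\end{proof}

Program \eqref{eq:cut} has the form of the relaxation of Goemans and Williamson (1995). The condition on $H$ is the usual certificate that such a relaxation is exact; cf.\ Delorme and Poljak (1993).

Two periods show the mechanism. Let the variances be one, the means $\bar b$, and the correlation $\phi$. Then $K_-=2\bar b^2/(1+\phi)$ and $K_+=2\bar b^2/(1-|\phi|)$. Suppose the insurer holds one unit in each period but reverses the second position after an extreme first outcome. Extreme outcomes are rare, so her mean gain is almost $2\bar b$. Her extreme losses are governed by $G_1-G_2$ in place of $G_1+G_2$. This is an improvement precisely when $\phi>0$.

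Signals act in a similar way. For one gain preceded by one signal with correlation $\rho$, \eqref{eq:K} gives $K_+=K_-/(1-\rho^2)$. We next consider long horizons and late reporting, which is typical of insurance claims.

\begin{corollary}\label{cor:spec}
Let the gains $G_i\in\R^d$ have common mean $\bar b\ne0$ and covariances
$\Gamma_{jl}=\frac1{2\pi}\int_{-\pi}^\pi e^{\ii(j-l)\omega}f(\omega)\dd\omega$, where $f$ is continuous on the circle and positive definite. Under a fixed delay $h\ge0$,
\[
\lim_{n\to\infty}\frac{K_-}{n}=\bar b^\top f(0)^{-1}\bar b,\qquad
\lim_{n\to\infty}\frac{K_+}{n}=\inf_p\max_\omega\ p(\omega)^*f(\omega)^{-1}p(\omega).
\]
The infimum is over $p(\omega)=\sum_{l=0}^hp_le^{\ii l\omega}$ with $p_l\in\R^d$ and $\sum_lp_l=\bar b$. For $h=0$, the second limit is $\max_\omega\bar b^\top f(\omega)^{-1}\bar b$.
\end{corollary}

\begin{proof}
See Appendix \ref{app}. The first limit is classical; cf.\ Grenander (1954).
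\end{proof}

Thus deterministic strategies face the spectral density at frequency zero. With immediate feedback, the insurers of Theorems \ref{thm:sharp} and \ref{thm:solv} face it at the most favorable frequency.

\section{Comparison Analysis}\label{sec:comp}

\subsection{Comparison Analysis with Time-Consistent Strategies}

When the auxiliary process of Shen and Zou (2021) starts at the current wealth, their objective equals $J=\E X-\frac\theta2\Var X$. Their Section 4.2 shows that precommitment gives a strictly larger $J$. The optimality in their Theorem 3.5 must therefore be read among deterministic strategies. Under moment ambiguity it holds among feedback strategies, for an elementary reason.

\begin{proposition}
In every market, $\sup_{u\in\Ac}\inf_{P\in\Pc}J_P(X^u)=x+K_-/(2\theta)$, and $w^*/\theta$ attains this value.
\end{proposition}

\begin{proof}
The plan $w^*/\theta$ has this value in every model. Let $a=\Gamma w^*$. With probability $1/(1+K_-)$ set $\xi=b-a$, so that all gains vanish. Otherwise let $\xi$ have mean $b+a/K_-$ and covariance $(1+1/K_-)(\Gamma-aa^\top/K_-)$. This law belongs to $\Pc$. By the Cauchy--Schwarz inequality, every $u\in\Ac$ satisfies $(\E X^u-x)^2\le K_-\Var X^u$ under it, which gives the upper bound.
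\end{proof}

The MV objective therefore never detects the gap between $K_-$ and $K_+$. Theorem \ref{thm:sharp} shows that the whole gap appears for a well-capitalized insurer who penalizes only deficits.

In the market of Remark \ref{rem:model}, $H$ is diagonal and $K_-=K_+=\kappa_3T$. There $w^*/\theta$ is the strategy of Shen and Zou, and it is also the equilibrium strategy. In correlated markets we make no claim of time consistency, since our problems are posed at the first date.

\subsection{Comparison Analysis with Precommitment Strategies}

If the gains in Remark \ref{rem:model} are known to be independent, precommitment raises the squared Sharpe ratio to $\prod_i(1+\kappa_3\Delta_i)-1$; see Li and Ng (2000). It does so by increasing exposure after losses. The models of Lemma \ref{lem:branch} remove this advantage while keeping the conditional means. They multiply the conditional variance by $1-\theta(X-Y)$, where $X$ is the running wealth under $w^*/\theta$ and $Y=\E X$ is the forward auxiliary process. Risk is then highest when a precommitted insurer is most exposed.

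\section{Numerical Studies}\label{sec:num}

First, take scalar gains with unit variance and autocorrelations $\phi^{|i-j|}$. With $t=\sin^2(\omega/2)$, we have $f^{-1}=((1-\phi)^2+4\phi t)/(1-\phi^2)$. For $h=1$, the choice $p_0=p_1=\bar b/2$ minimizes $|p|$ at every frequency and gives $|p|^2=\bar b^2(1-t)$. Table \ref{tab} follows from Corollary \ref{cor:spec}. At $\phi=0.3$, immediate feedback multiplies the limiting return in Theorem \ref{thm:solv} by about $1.86$ over long horizons. A delay of one period reduces this factor to about $1.10$.

\begin{table}[h]
\centering
\begin{tabular}{lccccc}\hline
$\phi$ & $-0.3$ & $0$ & $0.1$ & $0.3$ & $0.5$\\ \hline
$K_-$ & 1.857 & 1 & 0.818 & 0.538 & 0.333\\
$K_+$, delay 1 & 1.857 & 1 & 0.818 & 0.654 & 0.844\\
$K_+$, no delay & 1.857 & 1 & 1.222 & 1.857 & 3\\ \hline
\end{tabular}
\caption{Limits of $K_\pm/(n\bar b^2)$ as $n\to\infty$}\label{tab}
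\end{table}

Second, add a persistent uncertain component to the drift in Remark \ref{rem:model}, as in the credibility model of B\"uhlmann (1967). With $n\ge2$ periods of length $\Delta$, let $\Gamma_{ij}=\Delta\Sigma1_{\{i=j\}}+\Delta^2\Lambda$, where $\Lambda\succeq0$. Then $H$ has the eigenvalue $\Delta\bar b^\top(\Sigma+T\Lambda)^{-1}\bar b$ on $\one$ and the eigenvalue $\Delta\kappa_3$ on $\one^\perp$. Taking $k_i=\Delta\kappa_3$ in \eqref{eq:K} and $C=(nI-\one\one^\top)/(n-1)$ in \eqref{eq:cut}, we obtain
\[
K_-=T\,\bar b^\top(\Sigma+T\Lambda)^{-1}\bar b,\qquad K_+=\kappa_3T .
\]
In the limits of Theorems \ref{thm:sharp} and \ref{thm:solv}, one revision thus removes the entire cost of the uncertain drift.

The default parameters of Shen and Zou, with uncorrelated financial and insurance risks, give $\bar b=(0.04,0.04)^\top$ and $\Sigma=\diag(0.0625,0.019)$. For $\Lambda=\diag(0,0.03^2)$, the pair $(K_-,K_+)$ is $(0.827,1.098)$ at $T=10$ and $(1.811,3.294)$ at $T=30$.

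\section{Conclusions}\label{sec:concl}

We have determined the markets in which, given only means and covariances, deterministic MV strategies are as good as bounded feedback for every utility. In all other markets, a semidefinite program gives the best possible Sharpe-ratio bound on the value of feedback, and one revision asymptotically attains it for a quadratic deficit penalty. When $K_-<K_+$, we do not compute the exact value for an arbitrary given utility. Position limits and support restrictions are also not covered, since our proofs use both short positions and rare large outcomes.

\appendix
\section{Proofs}\label{app}

We use the existence of Lagrange multipliers for convex programs under Slater's condition. We also use the following case of the minimax theorem of Fan (1953). Let $\mathcal K$ be compact and convex and let $\mathcal C$ be convex. If $F:\mathcal K\times\mathcal C\to\R$ is continuous and affine in its first argument and concave in its second, then $\min_{\mathcal K}\sup_{\mathcal C}F=\sup_{\mathcal C}\min_{\mathcal K}F$.

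For $u\in\Ac$, let $\Lc^u$ be the $W_1$-closure of the set of laws of $X^u$ under $P\in\Pc$. This set is convex and has bounded second moments, so it is $W_1$-compact.

\begin{lemma}\label{lem:reduce}
Let $(g,k)$ be feasible in \eqref{eq:K}, and put $h_j=g_j/k_j$, with $h_j=0$ if $k_j=0$. Let $S=(S_1,\dots,S_n)$ have mean $k$ and covariance at most $\diag(k)$, and set
\[
\textstyle\xi=b+\sum_jh_j(S_j-k_j).
\]
Then every strategy satisfies $X^u=x+\sum_jc_jS_j$, where $c_j=u^\top h_j$ is a function of $S_1,\dots,S_{j-1}$ that does not depend on the law of $S$. If $u\in\Ac$, these functions are bounded and the law of $X^u$ belongs to $\Lc^u$.
\end{lemma}

\begin{proof}
On $\Ts$ we have $\xi=\sum_jh_jS_j$, which gives the formula. For $j\ge i$, the vector $h_j$ vanishes on $\Os_i$. So the positions chosen at date $i$ depend only on $S_1,\dots,S_{i-1}$. Since $h_j$ vanishes on $\Ts_i$ for $i>j$, only positions chosen up to date $j$ enter $c_j$.

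By \eqref{eq:D}, the law $P_0$ of $\xi$ has mean $b$ and covariance $D\preceq\Gamma$. If $P_1$ has mean $b$ and covariance $D+(\Gamma-D)/\delta$, then
\begin{equation}\label{eq:fill}
(1-\delta)P_0+\delta P_1\in\Pc .
\end{equation}
For bounded $u$, the laws of $X^u$ under this mixture and under $P_0$ are within $W_1$-distance $\delta(\E_{P_0}|X^u|+\E_{P_1}|X^u|)=O(\sqrt\delta)$.
\end{proof}

The next lemma constructs gains with a pricing kernel of prescribed law. When $\sigma=\sqrt K m$ below, the kernel attains the bound of Hansen and Jagannathan (1991) and prices every dynamic strategy. The idea of splitting a law so that its remaining variance follows a prescribed schedule appears in Ely et al.\ (2015); here the schedule is proportional to the current mean. We write $m(\mu)$ and $\sigma(\mu)$ for the mean and standard deviation of $\mu$.

\begin{lemma}\label{lem:branch}
Let $k_j\ge0$ and $K=\sum_jk_j>0$. Let $\mu$ be a finitely supported law on $[0,\infty)$ with $\sigma(\mu)\le\sqrt K\,m(\mu)$. On a finite probability space there exist $\zeta\sim\mu$ and uncorrelated variables $S_j$, each with mean and variance $k_j$, such that
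\[
\E\Big[\zeta\sum_jc_jS_j\Big]\le\bar c\sqrt K\big(\sqrt K\,m(\mu)-\sigma(\mu)\big)
\]
whenever each $c_j$ is a function of $S_1,\dots,S_{j-1}$ with $|c_j|\le\bar c$.
\end{lemma}

\begin{proof}
If $\sigma(\mu)=0$, take $S_j=k_j\pm\sqrt{k_j}$ with independent fair signs. Otherwise normalize $m(\mu)=1$ and put $\alpha=\sigma(\mu)/\sqrt K\in(0,1]$.

We first note a splitting property. Let $\nu$ be a finitely supported law on $[0,\infty)$ with $\sigma^2(\nu)>q\,m(\nu)$, where $q\ge0$. For each atom $z$, the intermediate value theorem gives $t_z\in(0,1]$ such that $\nu_z=(1-t_z)\nu+t_z\delta_z$ satisfies $\sigma^2(\nu_z)=q\,m(\nu_z)$. Then $\nu$ is the mixture of the $\nu_z$ with weights proportional to $\nu(\{z\})/t_z$.

Let $q_j=\alpha^2\sum_{i>j}k_i$, so that $\sigma^2(\mu)=q_0m(\mu)$. Split successively with $q=q_1,\dots,q_n$, leaving a law unchanged when equality already holds. We obtain a finite tree, with filtration $(\mathcal F_j)$, and a measure-valued martingale $(\mu_j)$ with $\mu_0=\mu$ and $\sigma^2(\mu_j)=q_jm(\mu_j)$. Put $Z_j=m(\mu_j)\ge0$. Since $q_n=0$, the law $\mu_n$ is a point mass, and $\zeta=Z_n$ has conditional law $\mu_j$ given $\mathcal F_j$. The total variance formula yields
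\[
\E[(Z_j-Z_{j-1})^2\mid\mathcal F_{j-1}]=(q_{j-1}-q_j)Z_{j-1}=\alpha^2k_jZ_{j-1}.
\]
The variables $S_j=k_j-(Z_j-Z_{j-1})/\alpha$ therefore have the required moments, and
\[
\E[\zeta c_jS_j]=\E[Z_jc_jS_j]=(1-\alpha)k_j\E[c_jZ_{j-1}]\le(1-\alpha)k_j\bar c .
\]
Summing over $j$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The lower bound is Proposition \ref{prop:det}. Let $(g,k)$ be optimal in \eqref{eq:K}.

\emph{Step 1: a dual function.} For a utility $U$, put $\widetilde U(z)=\sup_y\{U(y)-yz\}$. Let $\mathcal M$ be the set of finitely supported laws on the interval $\{\widetilde U<\infty\}\subseteq[0,\infty)$. For $s\ge0$ and $\mu\in\mathcal M$, define
\[
L(s,\mu)=\int\widetilde U\dd\mu+(x+\sqrt{K_+}\,s)\,m(\mu)-s\,\sigma(\mu).
\]
This is affine in $s$. It is convex in $\mu$, because $\sigma$ is concave under mixing. Let $\eta$ take finitely many values, with mean zero and variance at most one. Put $Y=x+\sqrt{K_+}\,s+s\eta$ and $\zeta=U'_+(Y)$. Then $U(Y)=\widetilde U(\zeta)+\zeta Y$, and the Cauchy--Schwarz inequality gives
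\begin{equation}\label{eq:L}
\inf_{\mu\in\mathcal M}L(s,\mu)\le\E\, U(x+\sqrt{K_+}\,s+s\eta).
\end{equation}

\emph{Step 2: Lipschitz utilities.} Fix $u\in\Ac$. Let $\bar c$ bound the functions $c_j$ of Lemma \ref{lem:reduce}, and put $\bar s=\bar c\sqrt{K_+}$. Let $U$ be Lipschitz and $\mu\in\mathcal M$. If $\sigma(\mu)\le\sqrt{K_+}\,m(\mu)$, the two lemmas and the inequality $U(X^u)\le\widetilde U(\zeta)+\zeta X^u$ give
\[
\min_{\lambda\in\Lc^u}\int U\dd\lambda\le L(\bar s,\mu).
\]
Otherwise, contract $\mu$ linearly towards its mean until $\sigma=\sqrt{K_+}\,m$. By convexity this does not increase $\int\widetilde U\dd\mu$, so the same argument gives the bound $L(0,\mu)$. In both cases the minimum is at most $\max_{s\in[0,\bar s]}L(s,\mu)$. By the minimax theorem, there is $s_U\in[0,\bar s]$ with
\begin{equation}\label{eq:sU}
\min_{\lambda\in\Lc^u}\int U\dd\lambda\le\inf_{\mu\in\mathcal M}L(s_U,\mu).
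\end{equation}

\emph{Step 3: proof of (a).} Suppose that $v:=\inf_P\Phi_P(X^u)>\Psi_\Phi(x,K_+)$. By (C3), $\Phi\ge v$ on $\Lc^u$. For each $s\in[0,\bar s]$, some standardized $\eta$ satisfies $\Phi(x+\sqrt{K_+}\,s+s\eta)<v$. By (C3) again, we can take a conditional expectation $\eta_s$ of $\eta$ with finitely many values, and a number $\delta_s>0$, such that
\[
Y_s=x+\sqrt{K_+}\,s+s\eta_s+\delta_s\quad\text{satisfies}\quad\Phi(Y_s)<v.
\]
For $s'$ in a neighborhood of $s$, we have $x+\sqrt{K_+}\,s'+s'\eta_s\le Y_s$. Cover $[0,\bar s]$ by finitely many such neighborhoods, and let $\mathcal B$ be the convex hull of the laws of the corresponding $Y_s$. By (C2), $\Phi<v$ on $\mathcal B$. By \eqref{eq:L} and \eqref{eq:sU}, every Lipschitz utility satisfies
\[
\min_{(\lambda,\nu)\in\Lc^u\times\mathcal B}\int U\dd(\lambda-\nu)\le0 .
\]
The minimax theorem gives a single pair $(\lambda,\nu)$ with $\int U\dd\lambda\le\int U\dd\nu$ for all Lipschitz utilities. Then (C1) implies $v\le\Phi(\lambda)\le\Phi(\nu)<v$, a contradiction.

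\emph{Step 4: proof of (b).} By assumption, $\{\widetilde U<\infty\}$ contains intervals $[y,ry]$ with $y>0$ and $r$ arbitrarily large. Placing mass $1/r$ at $ry$ and the rest at $y$ shows that $\sigma>\sqrt{K_+}\,m$ for some law in $\mathcal M$. This is Slater's condition for minimizing $L(0,\mu)$ subject to $\sqrt{K_+}\,m(\mu)-\sigma(\mu)\le0$. The objective is bounded below by $U(x)$, so there is a multiplier $s\ge0$ with
\[
\inf\{L(0,\mu):\sigma(\mu)>\sqrt{K_+}\,m(\mu)\}=\inf_{\mu\in\mathcal M}L(s,\mu)\le\Psi_U(x,K_+).
\]
Making the constraint strict does not change the infimum, as one sees by mixing with a Slater point. The last inequality follows from \eqref{eq:L} and the approximation used in Step 3.

Choose $\mu$ with $K:=\sigma^2(\mu)/m^2(\mu)>K_+$ and $L(0,\mu)\le\Psi_U(x,K_+)+\eps/2$. Apply the two lemmas to the feasible pair $(g,kK/K_+)$. We get a finitely supported law $P_0$ with mean $b$ and covariance $D\preceq(K_+/K)\Gamma\prec\Gamma$. Every strategy is bounded on its support, so $\E_{P_0}U(X^u)\le L(0,\mu)$ for all strategies.

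It remains to choose $P_1$ in \eqref{eq:fill} so that $\E_{P_1}U(X^u)$ is bounded above uniformly in $u$ and $\delta$. Write $M^\circ$ for the diagonal part of a matrix $M$. Fix $\gamma\in(0,1)$ with $\Gamma-D\succ\gamma(\Gamma-D)^\circ$, and put $M=bb^\top+D+(\Gamma-D)/\delta$. For small $\delta$,
\[
\frac{M-\gamma M^\circ}{1-\gamma}\succeq\frac{bb^\top}{(1-\gamma)^2}.
\]
So there is a finitely supported law $P'$ with mean $b/(1-\gamma)$ whose second moment matrix is the left-hand side. Let $Q$ be obtained from $P'$ by multiplying the coordinates by independent fair signs. It has mean zero and second moment matrix $M^\circ$. Hence $P_1=(1-\gamma)P'+\gamma Q$ has mean $b$ and second moment matrix $M$, as \eqref{eq:fill} requires.

Since $u_l$ does not depend on $\xi_l$, symmetry gives $\E_QX^u=x$ for every strategy. Also $Q\ge2^{-N}P'$, so $2^{-N}\le\dd Q/\dd P_1\le1/\gamma$. Choose $y>0$ such that $\widetilde U$ is finite on $I=[2^{-N}y,\,y/\gamma]$. Then
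\[
\E_{P_1}U(X^u)\le\E_{P_1}\widetilde U\Big(y\frac{\dd Q}{\dd P_1}\Big)+y\,\E_QX^u\le\max_I\widetilde U+xy .
\]
This bound depends on neither $u$ nor $\delta$. Taking $\delta$ small in \eqref{eq:fill} proves (b).
\end{proof}

\begin{lemma}\label{lem:rev}
There are $c>0$ and a function $W=W(\xi)\ge0$, with $\E_PW^2=K_+$ for all $P\in\Pc$, such that for each $\ell\ge1$ some one-revision strategy $u^\ell$ satisfies
\[
(u^\ell)^\top\xi\ge-c\ell-W\qquad\text{and}\qquad\E_P[(u^\ell)^\top\xi]\ge K_+-c/\ell\quad\text{for all }P\in\Pc.
\]
\end{lemma}

\begin{proof}
Restricting \eqref{eq:K} to $k_i>0$ does not change its value. Written with the constraint \eqref{eq:D}, the program is convex, and it is strictly feasible for large $k$. Hence there are a matrix $A\succeq0$ and a vector $w$ supported in $\Ts$ such that
\[
K_+=2w^\top b-\tr(A\Gamma)+\sum_i\ \inf_{k_i>0,\ \operatorname{supp}g_i\subseteq\Ns_i}\Big\{k_i+\frac{g_i^\top Ag_i}{k_i}-2w^\top g_i\Big\}.
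\]
Each infimum is finite, and therefore zero by homogeneity. With $\|z\|_A=(z^\top Az)^{1/2}$, this means
\begin{equation}\label{eq:dual}
|w^\top z|\le\|z\|_A\quad\text{whenever $z$ is supported in some }\Ns_i .
\end{equation}
The pairs $(tw,t^2A)$ also satisfy \eqref{eq:dual}. By weak duality, $2t\,w^\top b-t^2\tr(A\Gamma)$ is maximal at $t=1$. Thus $w^\top b=\tr(A\Gamma)=K_+$.

By \eqref{eq:dual} and the Hahn--Banach theorem, for each $i$ there is $a^i\in\R^N$ that equals $w$ on $\Ns_i$ and satisfies $|(a^i)^\top z|\le\|z\|_A$ for all $z\in\R^N$. Let the plan $w^i$ equal $a^i$ on $\Ts_{i+1}\cup\dots\cup\Ts_n$ and $w$ elsewhere. Then $w^n=w$, and $w^i-a^i$ is supported in $\Os_i$.

Put $z=\xi-b$ and $W=\|z\|_A$, so that $\E_PW^2=K_+$. Let $\tau$ be the first $i<n$ with $|z_{\Os_{i+1}}|>\ell$, and let $\tau=n$ if there is none. The plan $w^\tau$ agrees with $w$ up to date $\tau$, and $\tau$ is known at every later date. So $u^\ell=w^\tau$ is a one-revision strategy. Since $|z_{\Os_\tau}|\le\ell$,
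\[
(u^\ell)^\top\xi=(w^\tau)^\top b+(w^\tau-a^\tau)^\top z+(a^\tau)^\top z\ge-c\ell-W
\]
for a constant $c$ independent of $\ell$. Moreover, $|(u^\ell-w)^\top\xi|$ is at most a constant times $(1+|z|)1_{\{|z|>\ell\}}\le2|z|^2/\ell$. Since $\E_P[w^\top\xi]=K_+$ and $\E_P|z|^2=\tr\Gamma$, the second inequality follows after enlarging $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
If $Y$ has mean $m\ge0$ and variance $s^2$, then $\E(Y^-)^2\le s^2$. This bound is approached by two-point laws whose lower atom tends to $-\infty$. For $x\ge0$, it follows that
\[
\Psi_U(x,K)=\sup_{s\ge0}\{x+\sqrt Ks-\theta s^2/2\}=x+K/(2\theta).
\]
Proposition \ref{prop:det} and Theorem \ref{thm:upper} give the deterministic value and the upper bound. For the lower bound, take $\ell=\theta x/c$ and $u=u^\ell/\theta$. Lemma \ref{lem:rev} gives $(X^u)^-\le W/\theta$, and hence
\[
\E_PU(X^u)\ge x+\frac{K_+}\theta-\frac{c^2}{\theta^2x}-\frac{K_+}{2\theta}\quad\text{for all }P\in\Pc.\qedhere
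\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:solv}]
By the sharp Cantelli inequality and the proof of Proposition \ref{prop:det}, a plan with mean $m$ and standard deviation $s$ is feasible exactly when $m\ge s\sqrt{(1-\eps)/\eps}$. For small $\eps$, this gives
\[
1+R^d(\eps)=\big(1-\sqrt{K_-\eps/(1-\eps)}\big)^{-1},
\]
and the first claim follows.

Next take $\ell=\eps^{-1/4}$ and $u=xu^\ell/(c\ell+\sqrt{K_+/\eps})$. By Lemma \ref{lem:rev}, $X^u<0$ implies $W^2>K_+/\eps$, an event of probability at most $\eps$. The same lemma gives a guaranteed return of at least $(1-O(\eps^{1/4}))\sqrt{\eps K_+}$.

For the upper bound, let $u$ be feasible in \eqref{eq:P2}, let $(g,k)$ be optimal in \eqref{eq:K}, and fix $\delta\in(0,1)$. We discard the dates with $k_j=0$, setting $S_j=0$ there. The constants in $O(\cdot)$ below do not depend on $u$. We define $p_j,J_j,a_j$ recursively. Let $e_j$ be the positive part of $c_j(a_1,\dots,a_{j-1})$, with $c_j$ as in Lemma \ref{lem:reduce}, and put
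\[
p_j=\min\Big\{2\eps,\ \frac{(1-\delta)k_je_j^2}{(1+\delta)^2x^2}\Big\},\qquad
J_j=\sqrt{\frac{(1-\delta)k_j}{p_j}},\qquad
a_j=\frac{k_j+p_jJ_j}{1-p_1-\dots-p_j},
\]
with $J_j=0$ if $p_j=0$. With probability $p_j$, let there be a crash at date $j$, meaning that $S=(a_1,\dots,a_{j-1},-J_j,0,\dots,0)$. With the remaining probability, let $S=a$.

Then $\E S=k$. Since $p_jJ_j=O(\sqrt\eps)$, we have $a_j=k_j+O(\sqrt\eps)$ and
\[
\operatorname{Cov}(S)\preceq\E[(S-a)(S-a)^\top]\preceq(1-\delta)\diag(k)+O(\sqrt\eps)I\preceq\diag(k)
\]
for small $\eps$. By Lemma \ref{lem:reduce}, the resulting law of $X^u$ lies in $\Lc^u$. It therefore gives mass at most $\eps$ to the open set $(-\infty,0)$, and its mean is at least $\inf_P\E_PX^u$.

A crash of positive probability at date $j$ costs $e_jJ_j\ge(1+\delta)x$. If $p_i<2\eps$ for all $i<j$, the earlier gains total at most $\sum_{i<j}e_ia_i=O(x\sqrt\eps)$. For small $\eps$, this crash then makes $X^u$ negative, so $p_j\le\eps$. By induction, every $p_j$ is below $2\eps$ and every crash causes insolvency. Hence $\sum_jp_j\le\eps$, that is,
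\[
\sum_jk_je_j^2\le\frac{(1+\delta)^2}{1-\delta}\,x^2\eps .
\]
In every outcome, the Cauchy--Schwarz inequality now gives
\[
X^u-x\le\sum_je_ja_j\le(1+O(\sqrt\eps))\frac{1+\delta}{\sqrt{1-\delta}}\;x\sqrt{\eps K_+}.
\]
Let $\eps\downarrow0$ and then $\delta\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spec}]
The set $\Ns_j$ consists of those blocks $j-h,\dots,j$ that lie in $\{1,\dots,n\}$. Blocks outside this range are read as zero. Write $\kappa(p)=\max_\omega p^*f^{-1}p$ and $\bar\kappa_h=\inf_p\kappa(p)$. For $v=(v_1,\dots,v_n)$ and $\hat v(\omega)=\sum_jv_je^{-\ii j\omega}$, we have $v^*\Gamma v=\frac1{2\pi}\int\hat v^*f\hat v\,\dd\omega$.

Given $p$ and $j\in\{1,\dots,n+h\}$, let $g_j$ have $p_l$ in block $j-l$ for $l=0,\dots,h$. Then $\sum_jg_j=b$, and Parseval's identity gives
\[
\sum_j|g_j^\top v|^2=\frac1{2\pi}\int|p^*\hat v|^2\dd\omega\le\kappa(p)\,v^*\Gamma v .
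\]
So \eqref{eq:D} holds with $k_j=\kappa(p)$. Merge the indices $j\ge n$ by adding their $g_j$ and their $k_j$. The merged vector is supported in $\Ns_n$, and \eqref{eq:D} is preserved by the Cauchy--Schwarz inequality. Thus $K_+\le(n+h)\bar\kappa_h$.

Conversely, let $(g,k)$ be optimal, and put $p_l=\frac1n\sum_j(g_j)_{j-l}$. Then $\sum_lp_l=\bar b$. Fix $\omega$ and $y\in\mathbb C^d$, and take $v_j=e^{\ii j\omega}y$. We have $n\,p(\omega)^*y=\sum_je^{-\ii j\omega}g_j^\top v$. The Cauchy--Schwarz inequality and \eqref{eq:D} give
\[
n^2|p(\omega)^*y|^2\le K_+\,v^*\Gamma v=K_+\,n\,y^*f_n(\omega)y,
\]
where $f_n$ is the Fej\'er mean of $f$. Hence $K_+/n\ge\max_\omega p^*f_n^{-1}p$. Since $f_n\to f$ uniformly, $K_+/n\ge(1-o(1))\bar\kappa_h$. This proves the second limit.

Constant plans give $\liminf K_-/n\ge\bar b^\top f(0)^{-1}\bar b$. Also, $K_-$ does not depend on $h$, and $K_-\le K_+$, so $\limsup K_-/n\le\bar\kappa_h$ for every $h$. For $p=\bar b\,((1+e^{\ii\omega})/2)^h$, we have $\kappa(p)\to\bar b^\top f(0)^{-1}\bar b$ as $h\to\infty$. The first limit follows.
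\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Review of Financial Studies} 23, 2970--3016.
\item B\"auerle, N. and Rieder, U. (2013). Optimal deterministic investment strategies for insurers. \emph{Risks} 1, 101--118.
\item B\"uhlmann, H. (1967). Experience rating and credibility. \emph{ASTIN Bulletin} 4, 199--207.
\item Choi, B.-G., Rujeerapaiboon, N., and Jiang, R. (2016). Multi-period portfolio optimization: Translation of autocorrelation risk to excess variance. \emph{Operations Research Letters} 44, 801--807.
\item Christiansen, M. and Steffensen, M. (2013). Deterministic mean-variance-optimal consumption and investment. \emph{Stochastics} 85, 620--636.
\item Delorme, C. and Poljak, S. (1993). Laplacian eigenvalues and the maximum cut problem. \emph{Mathematical Programming} 62, 557--574.
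\item \emph{Distributionally robust regret in linear-quadratic control} (2026). Preprint, arXiv:2612.17705.
\item El Ghaoui, L., Oks, M., and Oustry, F. (2003). Worst-case value-at-risk and robust portfolio optimization: A conic programming approach. \emph{Operations Research} 51, 543--556.
\item Ely, J., Frankel, A., and Kamenica, E. (2015). Suspense and surprise. \emph{Journal of Political Economy} 123, 215--260.
\item Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences} 39, 42--47.
\item Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{Journal of the ACM} 42, 1115--1145.
\item Grenander, U. (1954). On the estimation of regression coefficients in the case of an autocorrelated disturbance. \emph{Annals of Mathematical Statistics} 25, 252--272.
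\item Hansen, L. P. and Jagannathan, R. (1991). Implications of security market data for models of dynamic economies. \emph{Journal of Political Economy} 99, 225--262.
\item Ismail, A. and Pham, H. (2019). Robust Markowitz mean-variance portfolio selection under ambiguous covariance matrix. \emph{Mathematical Finance} 29, 174--207.
\item Li, D. and Ng, W.-L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. \emph{Mathematical Finance} 10, 387--406.
\item Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. \emph{Operations Research} 55, 98--112.
\item Rujeerapaiboon, N., Kuhn, D., and Wiesemann, W. (2016). Robust growth-optimal portfolios. \emph{Management Science} 62, 2090--2109.
\item Scarf, H. (1958). A min-max solution of an inventory problem. In \emph{Studies in the Mathematical Theory of Inventory and Production}, 201--209. Stanford University Press.
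\item Shen, Y. and Zou, B. (2021). Mean-variance investment and risk control strategies -- A time-consistent approach via a forward auxiliary process. \emph{Insurance: Mathematics and Economics} 97, 68--80.
\item Xin, L. and Goldberg, D. A. (2021). Time (in)consistency of multistage distributionally robust inventory models with moment constraints. \emph{European Journal of Operational Research} 289, 1127--1141.
\item Yang, S. (2020). Bellman type strategy for the continuous time mean-variance model. Preprint, arXiv:2005.01904.
\item Zeng, Y. and Li, Z. (2011). Optimal time-consistent investment and reinsurance policies for mean-variance insurers. \emph{Insurance: Mathematics and Economics} 49, 145--154.
\end{list}

\end{document}
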